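\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\begin{document}
\title{Sharp Lower Bounds on Coupling-Independent Gains for Decentralized Control of Long Thermosyphon Tandems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tandem of $N$ thermosyphon loops is described by $3N$ equations of Lorenz type. For sufficiently close Rayleigh numbers, Dey and Wu found local feedback gains that stabilize it globally whatever its length and its nonnegative thermal coupling. We determine how far such gains can be lowered. Let $R$ and $K$ be the diagonal matrices of Rayleigh numbers and gain thresholds, and let $G$ be the inverse of the momentum coupling matrix. The thresholds work for all mirror repetitions of the tandem and all nonnegative time-varying thermal couplings if and only if $K\succeq\frac12(RG+GR)$. The boundary of linear stability is given instead by $R^{1/2}GR^{1/2}$. We also treat the time-independent nonlinear couplings of Dey and Wu. For long tandems with a strongly heated end loop and a suitable Prandtl number, we construct periodic flows that show the resulting bound on the first two gains to be asymptotically sharp, constant included. In particular, for a large ratio $\rho$ of Rayleigh numbers, gains exceeding the Rayleigh numbers by a factor of order $\sqrt\rho$ can fail to stabilize globally, and this order is optimal.
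\end{abstract}

\noindent\textbf{Keywords:} Loop thermosyphon; Decentralized control; Absolute stability; Energy method; Nonlinear coupling; Hidden oscillation

\section{Introduction}

In a large interconnected system, the interconnections are often the least well known part of the model. A decentralized design is therefore most useful when its gains depend neither on the details of the coupling nor on the number of subsystems. Such designs usually come from a quadratic Lyapunov function, and they ask for more gain than the linearization does. The extra gain may be an artifact of the proof, or it may be the true cost of not knowing the coupling. Only a lower bound can tell the two apart.

We prove such lower bounds for the laterally coupled thermosyphon tandem of Dey and Wu \cite{DW}. Loop $i$ has a velocity $x_i$ and temperature modes $y_i,z_i$. Under proportional local feedback,
\begin{equation}\label{sys}
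\begin{cases}
\dot x=p\,(y-M_Nx),\\
\dot y_i=(R_i-z_i)x_i-k_iy_i,\\
\dot z_i=x_iy_i-z_i-h_{i-1}(z_i-z_{i-1})-h_i(z_i-z_{i+1}),\qquad i=1,\dots,N.
\end{cases}
\end{equation}
Here $p>0$ is the Prandtl number, $R_i>0$ are the Rayleigh numbers, and $M_N=I+\gamma L_N$, where $L_N$ is the Laplacian of the path and $0<\gamma<1$. As in \cite[Eq.~(2)]{DW}, the constant gain $k_i>0$ is the whole damping coefficient of $y_i$. We set $h_0=h_N=0$ and consider two classes of thermal coupling:
\begin{itemize}
\item \emph{time-varying}: each $h_i=h_i(t)\ge0$ is bounded and piecewise continuous;
\item \emph{nonlinear}: $h_i=g(z_i-z_{i+1})$ for one smooth, bounded, even function $g\ge0$.
\end{itemize}

The model goes back to the double loop of \cite{EKM}, and sufficient gains for two, three and four loops were found in \cite{Wu,DW3,DW4}. For arbitrary $N$, Dey and Wu assume $\gamma(\rho-1)<1$, where $\rho=\max_iR_i/\min_iR_i$. They prove global asymptotic stability when
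\begin{equation}\label{DWbound}
k_i>\frac{R_i^2}{R_i+\omega_i},\qquad \omega_i=\frac\gamma2\sum_{j:\,|j-i|=1}(R_i-R_j).
\end{equation}
Their result covers all the nonlinear couplings above. Their Lyapunov inequality holds pointwise in $h$, so it covers the time-varying couplings too. To our knowledge, no published result says whether such coupling-independent gains must exceed those required by the linearization.

Write $R=\operatorname{diag}(R_i)$, $K=\operatorname{diag}(k_i)$ and $G_N=M_N^{-1}$. The linearization is exponentially stable exactly when
\begin{equation}\label{lin}
K\succ R^{1/2}G_NR^{1/2},\qquad\text{equivalently}\qquad M_N\succ RK^{-1}.
\end{equation}
In particular $k_i>R_i$ suffices. We show that the global problem is governed by a different matrix,
\begin{equation}\label{E}
E_N(k)=K-\tfrac12\,(RG_N+G_NR),
\end{equation}
in which the geometric means $\sqrt{R_iR_j}$ of \eqref{lin} are replaced by arithmetic means.

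The paper makes three contributions. First, for time-varying couplings and tandems that repeat a given pattern of loops by reflection, \eqref{E} describes exactly the gain thresholds that work for every length. Second, we find the unique such threshold of least total gain. It agrees with \eqref{DWbound} to first order in $\gamma$, and in the range simulated in \cite{DW} it saves less than $1.7\%$. Third, for nonlinear couplings, long tandems and large $R_1/R_2$, we construct periodic flows showing that the bound imposed by \eqref{E} on $k_1k_2$ is asymptotically sharp among bounds valid for all $p$. Our examples use strong couplings and many loops. We make no necessity claim for constant coupling or for a length fixed in advance.

The gap between energy stability and linear stability is classical in fluid mechanics \cite{Str}, and non-quadratic Lyapunov functions can sometimes enter it \cite{FGC}. For the time-varying problem studied here, no method can. Our sufficient condition is an instance of the diagonal storage functions known for positive systems \cite{TL,Ran}; the new results are the lower bounds. The first resembles a converse passivity theorem \cite{KS}, but only the conductances between neighboring loops may be chosen. The second is in the spirit of the hidden oscillations that refute the Aizerman and Kalman conjectures \cite{LK}, where steep, relay-like nonlinearities are also used.

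Section \ref{s2} treats time-varying coupling, Section \ref{s3} treats nonlinear coupling, and Section \ref{s4} concludes.

\section{The Multi-Loop System with Time-Varying Thermal Coupling}\label{s2}

Inequalities between vectors are componentwise, $|\cdot|$ is the Euclidean norm, and $\one$ is the vector of ones. The matrix $G_N$ is symmetric, has positive entries, and satisfies $G_N\one=\one$ and $(G_N)_{ii}\ge1/(1+2\gamma)$. The matrix $e^{-tM_N}$ has nonnegative entries, row sums $e^{-t}$, and diagonal entries at least $e^{-3t}$.

If $S$ is symmetric with nonpositive off-diagonal entries and $v>0$, expanding the squares gives
\begin{equation}\label{Z}
\xi^\top S\xi=\sum_i\frac{(Sv)_i}{v_i}\,\xi_i^2+\sum_{i<j}|S_{ij}|\,v_iv_j\Big(\frac{\xi_i}{v_i}-\frac{\xi_j}{v_j}\Big)^2 .
\end{equation}
Both $E_N(k)$ and $M_N-RK^{-1}$ are irreducible matrices of this kind. By the Perron--Frobenius theorem, the least eigenvalue of each has a positive eigenvector.

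Let $A_N$ be the linear part of the $(x,y)$-equations. For $\xi=(x,y)$, put $\|\xi\|^2=\sum_i(x_i^2/p+y_i^2/R_i)$. Then $A_N$ is self-adjoint in the corresponding inner product, and
\begin{equation}\label{A}
\langle\xi,A_N\xi\rangle=-x^\top(M_N-RK^{-1})x-\sum_i\frac{k_i}{R_i}\Big(y_i-\frac{R_i}{k_i}x_i\Big)^2 .
\end{equation}
This proves the criterion \eqref{lin}.

To compare tandems of different lengths, we repeat a pattern of $n$ loops by reflection. For $v\in\mathbb R^n$, let $\hat v$ be the $2n$-periodic sequence on $\mathbb Z$ with
\[
(\hat v_1,\dots,\hat v_{2n})=(v_1,\dots,v_n,v_n,\dots,v_1).
\]
The \emph{mirror tandem} of length $N=mn$ has Rayleigh numbers $\hat R_1,\dots,\hat R_N$. Since $\hat v_{jn}=\hat v_{jn+1}$ for all $j$, we have $L_N\hat v=\widehat{L_nv}$, and hence
\begin{equation}\label{lift}
M_N\hat v=\widehat{M_nv},\qquad G_N\hat v=\widehat{G_nv},\qquad E_N(\hat k)\hat v=\widehat{E_n(k)v}.
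\end{equation}
The same identities hold on the infinite chain $\mathbb Z$, for which we drop the subscript $N$.

Fix $p$, $\gamma$ and $R_1,\dots,R_n$. We call $b\in(0,\infty)^n$ a \emph{scalable gain bound} if the origin of every mirror tandem is globally asymptotically stable for all gains $k_i>\hat b_i$ and all time-varying couplings. The right side of \eqref{DWbound} commutes with reflection, so it is a scalable gain bound when $\gamma(\rho-1)<1$.

\subsection{Global Stability of the $N$-Loop System}

The Lyapunov function of \cite{DW} gives $x_i^2$ the weight $R_i/p$. We retune these weights as in \cite[Proposition 1]{Ran}.

\begin{theorem}\label{upper}
If $E_N(k)\succ0$, then the origin of \eqref{sys} is globally exponentially stable for every $p>0$ and every time-varying or nonlinear coupling.
\end{theorem}

\begin{proof}
Choose $v>0$ with $E_N(k)v>0$. Set $c_i=(G_NRv)_i/(G_Nv)_i>0$ and $C=\operatorname{diag}(c_i)$. The function $V=\frac12\sum_i(c_ix_i^2/p+y_i^2+z_i^2)$ satisfies
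\[
\dot V=-\xi^\top S\xi-|z|^2-\sum_ih_i(z_i-z_{i+1})^2,\qquad
S=\begin{bmatrix}\frac12(CM_N+M_NC)&-\frac12(C+R)\\[2pt]-\frac12(C+R)&K\end{bmatrix}.
\]
Since $CG_Nv=G_NRv$, the matrix $S$ sends the positive vector $(G_Nv,v)$ to $(0,E_N(k)v)$. By \eqref{Z}, $\xi^\top S\xi\ge0$. If equality holds, the first sum in \eqref{Z} forces $y=0$, and the second then forces $x=0$. Thus $S\succ0$, and $V$ decays exponentially.
\end{proof}

\subsection{Persistent Flows below the Bound}

The next theorem is the main lower bound. Its proof rests on two observations. When all thermal contacts conduct well, a long tandem is a heat sink, and the flow is nearly linear even at large amplitude. Briefly insulating one or two loops then reflects the vector $y$, almost without loss. Sequences of such reflections keep turning $y$ back to a direction in which it grows.

\begin{theorem}\label{lower}
Let $p>0$. Suppose that $k\in(0,\infty)^n$ satisfies $M_n\succ RK^{-1}$ and that $E_n(k)$ has a negative eigenvalue. Then for every sufficiently large $m$ there are $H>0$ and piecewise constant couplings $h_i(t)\in\{0,H\}$ such that the mirror tandem of length $mn$ with gains $\hat k$ has a solution that does not tend to the origin.
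\end{theorem}

\begin{proof}
\emph{Step 1: a cycle with resets on the infinite chain.}
Apply \eqref{Z} with the extension of the positive eigenvector of $M_n-RK^{-1}$. It shows that $M_N-RK^{-1}$ and $M-RK^{-1}$ are positive definite, uniformly in $N$. By \eqref{A}, there is $\lambda>0$ with
\begin{equation}\label{contr}
\|e^{tA_N}\|\le e^{-\lambda t},\qquad \|e^{tA}\|\le e^{-\lambda t},
\end{equation}
where $A$ is a bounded operator on $\ell^2(\mathbb Z)\times\ell^2(\mathbb Z)$.

Take $v>0$ and $\lambda_1>0$ with $E_n(k)v=-\lambda_1v$. Let $u$ equal $\hat v$ on $W=\{1,\dots,\ell\}$ and vanish elsewhere. The entries of $G$ decay exponentially away from the diagonal, so \eqref{lift} gives $u^\top Eu=-\lambda_1|u|^2+O(1)$ as $\ell\to\infty$. Fix $\ell\ge2$ so that
\begin{equation}\label{grow}
u^\top(RG-K)u=-u^\top Eu>0 .
\end{equation}

Let $Q$ be the orthogonal projection that sets $y_W$ to zero. Let $B$ be $RK^{-1}$ with its entries in $W$ replaced by zero, and put
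\[
x^0=(M-B)^{-1}u=\sum_{j\ge0}(GB)^jGu\ \ge\ Gu,\qquad \xi^0=(x^0,\,u+Bx^0).
\]
The series converges because $\|G^{1/2}BG^{1/2}\|_{\ell^2}<1$. By construction, $QA\xi^0=0$.

For $s>0$, the map $\xi\mapsto Qe^{sA}\xi+(0,u)$ contracts by the factor $e^{-\lambda s}$ and moves $\xi^0$ by $O(s^2)$. Its fixed point therefore satisfies $\xi^s=\xi^0+O(s)$. Writing $\zeta=e^{sA}\xi^s=(x^*,y^*)$, we obtain
\[
x^*_W=x^0_W+O(s),\qquad y^*_W=u+s\,(Rx^0-Ku)_W+O(s^2).
\]
By \eqref{grow} and $x^0\ge Gu$, for small $s$,
\begin{equation}\label{gain}
x^*_W>0,\qquad |y^*_W|>|u| .
\end{equation}

All these vectors depend linearly on $u\in\mathbb R^W$. The map $u\mapsto x^0_W$ is positive definite, so $u\mapsto x^*_W$ is invertible for small $s$. Fix such an $s$. After a small change of $u$, preserving $u>0$ on $W$ and \eqref{gain}, all the angles
\[
\theta_i=\arctan(x^*_{i+1}/x^*_i),\qquad 1\le i<\ell,
\]
are irrational multiples of $\pi$.

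\step{Step 2: writing the reset as a product of elementary operations.}
For $J=\{i\}$ or $J=\{i,i+1\}$ contained in $W$, and an angle $\alpha$, consider the operation
\begin{equation}\label{op}
y_J\longmapsto y_J-(1-\cos\alpha)\,\frac{x_J\cdot y_J}{|x_J|^2}\,x_J ,
\end{equation}
which leaves all other coordinates unchanged. For $\alpha=\pi$ it is a reflection. At $x=x^*$, the reflections for $\{i\}$ and $\{i,i+1\}$ compose to a rotation of the $(y_i,y_{i+1})$-plane by $\pm2\theta_i$. The powers of this rotation are dense in the rotations of that plane, and rotations of adjacent coordinate planes together act transitively on spheres.

A finite product of reflections thus takes $y^*_W$ as close as we wish to $|y^*_W|\,u/|u|$. By \eqref{gain}, we can fix a product whose output $y'$ satisfies $y'>u$. The same sequence of reflections gives $y'>u$ for all $(x_W,y_W)$ in a compact neighborhood $\mathcal N$ of $(x^*_W,y^*_W)$ on which $x_W>0$. Follow it with the $\ell$ operations given by $J=\{i\}$, $\cos\alpha=u_i/y_i'$ and $\alpha\in(3\pi/2,2\pi)$. In this way a fixed number of operations \eqref{op} resets $y_W$ exactly to $u$ from any point of $\mathcal N$.

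\step{Step 3: realization with perfect contacts.}
Shift the indices of the tandem by a multiple of $2n$ so that at least $N/3$ loops lie on each side of $W$. Restrict $\xi^s$ and $\zeta$ to the tandem.

For the moment let each contact be open ($h_i=0$) or closed ($h_i=\infty$). The closed contacts join the loops into blocks, and we let $P$ denote averaging over each block. By definition, $z$ jumps to $Pz$ at each switching time and obeys $\dot z=P(x_iy_i)_i-z$ in between.

Fix $0<\eps_0<\|(0,u)\|$ so small that the ball of radius $\eps_0$ about $\zeta$ has its $W$-coordinates in $\mathcal N$. Put $\Lambda=N^{1/4}$ and
\[
\mathcal U=\{(\xi,z):\ \|\xi/\Lambda-\xi^s\|\le\eps_0,\ \ \|z\|_\infty\le1/\Lambda\}.
\]
This compact set does not contain the origin. From a point of $\mathcal U$, run the following cycle.
\begin{enumerate}
\item Keep all contacts closed for time $s$.
\item For each operation $(J,\alpha)$ that Step 2 assigns to $\xi(s)/\Lambda$, open the two contacts bounding $J$ for time $\alpha\sqrt{|J|}/|x_J(s)|$, and then close all contacts for time $1/\Lambda$.
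\end{enumerate}
The estimates below are uniform on $\mathcal U$ as $N\to\infty$.

The quantity $|x|^2+|y|^2+|z|^2$ is initially $O(\Lambda^2)$. It grows at a bounded exponential rate, because the cubic terms cancel, and it does not increase at jumps. So it stays $O(\Lambda^2)$ for bounded times. The mean $\bar z$ of all the $z_i$ has no jumps and obeys $\dot{\bar z}=-\bar z+x\cdot y/N$. Hence
\begin{equation}\label{mean}
|\bar z(t)|\le e^{-t}/\Lambda+O(\Lambda^{-2}).
\end{equation}

While all contacts are closed, $z=\bar z\one$. Therefore $\xi(s)/\Lambda=e^{sA_N}\xi(0)/\Lambda+o(1)$. The operators $A_N$ are uniformly bounded and converge strongly to $A$, so \eqref{contr} yields
\begin{equation}\label{near}
\|\xi(s)/\Lambda-\zeta\|\le e^{-\lambda s}\eps_0+o(1).
\end{equation}
The second part of the cycle is thus well defined, and it lasts $O(1/\Lambda)$.

During an operation, each of the two outer blocks has at least $N/3$ loops, so its temperature stays $O(1/\Lambda)$. Consequently $x/\Lambda$, and $y/\Lambda$ outside $J$, change by $o(1)$ in norm. Let $z_J$ be the common temperature on $J$. After dividing the states by $\Lambda$ and multiplying time by $\Lambda$, we have
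\[
y_J'=-z_Jx_J+o(1),\qquad z_J'=\frac{x_J\cdot y_J}{|J|}+o(1),\qquad z_J(0)=o(1).
\]
Up to $o(1)$, this is a harmonic oscillator of frequency $|x_J|/\sqrt{|J|}$, and over the prescribed time it performs \eqref{op}. The following closed interval changes $\xi/\Lambda$ by $o(1)$ and restores $z=\bar z\one$.

At the end of the cycle, therefore, $\xi/\Lambda=Q\xi(s)/\Lambda+(0,u)+o(1)$. Since $Q\zeta+(0,u)=\xi^s$, estimate \eqref{near} places this within $e^{-\lambda s}\eps_0+o(1)$ of $\xi^s$. Together with \eqref{mean}, this shows that for large $N$ the cycle sends $\mathcal U$ into a compact subset of its interior.

\step{Step 4: finite conductance.}
Fix such an $N$, and use the same switching times with $H$ in place of $\infty$. The solutions remain bounded uniformly in $H$. On each switching interval, $Pz$ obeys the same equation as before, while
\[
|(I-P)z|=O(e^{-cHt}+1/H)
\]
at time $t$ after the switch, for some $c>0$. The lengths of the intervals lie in a compact subset of $(0,\infty)$. By Gronwall's inequality, the final state converges to that of Step 3 as $H\to\infty$, uniformly on $\mathcal U$.

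For one large $H$, every point of $\mathcal U$ thus has a schedule that returns it to $\mathcal U$ after a time at least $s$. Concatenating these schedules along one trajectory gives couplings $h_i(t)$ and a solution that visits $\mathcal U$ at arbitrarily large times.
\end{proof}

\subsection{The Exact Gain Bounds}

\begin{corollary}\label{exact}
A vector $b\in(0,\infty)^n$ is a scalable gain bound if and only if $E_n(b)\succeq0$. Every scalable gain bound satisfies $\sum_ib_i\ge\sum_iR_i$, and exactly one attains equality, namely
\begin{equation}\label{opt}
b_i^\star=\frac12\Big(R_i+\sum_j(G_n)_{ij}R_j\Big).
\end{equation}
\end{corollary}

\begin{proof}
If $E_n(b)\succeq0$, there is $v>0$ with $E_n(b)v\ge0$. For $k>\hat b$, \eqref{lift} gives $E_N(k)\hat v>0$. Then $E_N(k)\succ0$ by \eqref{Z}, and Theorem \ref{upper} applies.

If $E_n(b)\not\succeq0$, take $k=(1+t)b$ with a small $t>0$ for which $E_n(k)\not\succeq0$ and $M_n-RK^{-1}$ is nonsingular. If the latter matrix is positive definite, Theorem \ref{lower} applies. Otherwise $A_n$ has a positive eigenvalue by \eqref{A}, and the origin is unstable for $h=0$. In both cases $b$ is not a scalable gain bound.

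Finally, $E_n(b)\one=b-b^\star$ and $\one^\top E_n(b)\one=\sum_ib_i-\sum_iR_i$. If $E_n(b)\succeq0$, this number is nonnegative and vanishes only when $E_n(b)\one=0$. Conversely, $E_n(b^\star)\succeq0$ by \eqref{Z} with $v=\one$.
\end{proof}

Corollary \ref{exact} measures the slack in \eqref{DWbound}. For fixed Rayleigh numbers,
\[
\frac{R_i^2}{R_i+\omega_i}=R_i-\omega_i+\frac{\omega_i^2}{R_i+\omega_i},\qquad b_i^\star=R_i-\omega_i+O(\gamma^2).
\]
Since $\sum_i\omega_i=0$, the total gain in \eqref{DWbound} exceeds that of the best scalable bound by exactly $\sum_i\omega_i^2/(R_i+\omega_i)$. The simulations in \cite{DW} have $\gamma=0.1$ and $25\le R_i\le55$. There $|\omega_i|\le3$, so the relative excess is at most $9/(22\cdot25)<1.7\%$.

For widely different Rayleigh numbers, the exact bound is far from the linear one. When $n=2$, the choice $b_i=CR_i$ is a scalable gain bound if and only if
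\[
C\ge1+\frac{\gamma}{2(1+2\gamma)}\big(\rho^{1/4}-\rho^{-1/4}\big)^2 ,
\]
whereas the linear threshold is $C=1$.

\section{Nonlinear Thermal Coupling and Periodic Flows}\label{s3}

The couplings in Theorem \ref{lower} follow an external schedule. We now show that a single time-independent function $g$, the same at every contact, can also sustain a flow. Given $\gamma$ and $R_1,\dots,R_N$, call $b\in(0,\infty)^N$ a \emph{nonlinear gain bound} if the origin of \eqref{sys} is globally asymptotically stable for all $k>b$, all $p>0$ and all nonlinear couplings. By \cite[Section 3]{DW}, the right side of \eqref{DWbound} is one when $\gamma(\rho-1)<1$.

Let $a=G_Ne_2$ be the second column of $G_N$. The relations $\sum_ia_i=1$, $a_2\ge1/(1+2\gamma)$ and $(1+\gamma)a_1=\gamma a_2$ give
\begin{equation}\label{a}
a_2\ge\tfrac13,\qquad a_1\ge\tfrac\gamma6,\qquad \gamma(a_1+a_3)\le\tfrac23 .
\end{equation}

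\begin{theorem}\label{nl}
For $0<\gamma<1$ and $0<\tau<1$ there is $C_0=C_0(\gamma,\tau)$ with the following property. Suppose that $N\ge3$ and
\begin{equation}\label{regime}
R_1\ge C_0R_2,\qquad b_1\ge C_0R_1,\qquad b_2\ge C_0(1+R_2),\qquad N\ge C_0b_1 .
\end{equation}
\begin{enumerate}
\item[(a)] If $b_1b_2\ge\frac{1+\tau}4a_1^2R_1^2$, then $b$ is a nonlinear gain bound whenever $b_3,\dots,b_N$ are sufficiently large.
\item[(b)] If $b_1b_2\le\frac{1-\tau}4a_1^2R_1^2$, then no choice of $b_3,\dots,b_N$ makes $b$ a nonlinear gain bound. More precisely, there are $k>b$, $p>0$ and a smooth, even, compactly supported $g\ge0$ for which the origin is locally exponentially stable and \eqref{sys} has a nonconstant periodic solution.
\end{enumerate}
\end{theorem}

In the construction for (b), loops $3,\dots,N$ form a heat sink, and the heat flux resembles static friction. It holds $z_2$ near the sink temperature until $x_2y_2$ reaches a threshold. Loop 2 then slips, and $(y_2,z_2)$ makes half a turn, which reverses the flow. At the top of this turn $z_2$ is close to $z_1$, and loop 2 draws energy from loop 1 with little loss.

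\begin{proof}
For (a), the leading $2\times2$ block of $E_N(b)$ has diagonal entries at least $(1-1/C_0)b_i$. Its off-diagonal entry has modulus at most $(1+1/C_0)a_1R_1/2$. The block is therefore positive definite for large $C_0$. Then $E_N(b)\succ0$ for large $b_3,\dots,b_N$, and Theorem \ref{upper} applies.

We turn to (b). Throughout, $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly in everything except $\gamma$ and $\tau$, and $C_0$ is taken large.

\step{Step 1: scaling and choice of the coupling.}
Put
\[
k_1=(1+\tfrac\tau2)b_1,\quad \nu=\frac1{R_1},\quad \eps=\frac{R_1}{k_1},\quad w=\frac1{(N-2)\nu},\quad \delta=\frac wN,\quad \sigma=10^{-4},\quad p=\sigma R_1 .
\]
The hypotheses give $k_1b_2\le(1-\frac\tau2)a_1^2R_1^2/4$. Moreover, $\nu(1+R_2)/\eps\le k_1b_2/(C_0R_1^2)$ and $w/\eps=k_1/(N-2)$. Hence
\begin{equation}\label{small}
\eps=o(1),\qquad \nu(1+R_2)=o(\eps),\qquad w=o(\eps).
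\end{equation}
For $j\ge3$ fix $k_j>\max\{b_j,\ R_j,\ 4(1+\nu R_j)/(\nu^2\delta)\}$. Write $k_2=\kappa R_1^2/k_1$, where $\kappa$ is a parameter in the interval
\begin{equation}\label{kappa}
|\kappa-a_1^2/4|\le\tau a_1^2/16 .
\end{equation}
Then $k>b$ and $k_i>R_i$ for all $i$, so the origin is locally exponentially stable.

Divide the states by $R_1$ and multiply time by $R_1$. With $d_i=z_i-z_{i+1}$ and $f(d)=\nu d\,g(R_1d)$, the system becomes
\begin{equation}\label{scaled}
\begin{cases}
x'=\sigma(y-M_Nx),\\
y_1'=(1-z_1)x_1-y_1/\eps,\\
y_2'=(\nu R_2-z_2)x_2-\eps\kappa y_2,\\
y_j'=(\nu R_j-z_j)x_j-\nu k_jy_j,\qquad j\ge3,\\
z_i'=x_iy_i-\nu z_i+f(d_{i-1})-f(d_i),
\end{cases}
\end{equation}
where the terms $f(d_0)$ and $f(d_N)$ are absent.

Let $0<D\le1/20$ and $0<\beta\le10^{-7}$. They will be fixed in Step 4 in terms of $\gamma$ and $\tau$ alone. Set
\[
r=\tfrac12-D,\qquad x_*=r(a_2-\beta),\qquad F=rx_*\in[\tfrac1{20},\tfrac14],\qquad T_0=\frac{\log(3/\beta)+5}{\sigma}.
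\]
Choose smooth odd functions $\psi$ and $\varphi$ such that, on $[0,\infty)$,
\begin{itemize}
\item $0\le\psi\le F$, $\psi(\delta)=F$, and $\psi=0$ on $[2\delta,\infty)$;
\item $0\le\varphi\le1$, $\varphi=1$ on $[2D,3D]$, and $\varphi=0$ outside $[D,4D]$.
\end{itemize}
We take $f=\psi+\eps\mu\varphi$, with a second parameter $\mu\in[0,T_0/D]$. The two supports are disjoint, so $|f|\le F$. The corresponding $g$ is smooth, even, nonnegative and compactly supported.

\step{Step 2: a priori bounds.}
Let $\bar z$ now be the mean of $z_3,\dots,z_N$. Consider the inequalities
\begin{equation}\label{box}
\begin{gathered}
|x_i|\le ra_i+\sqrt\eps\ \ (i\ge1),\qquad |y_1|\le\eps,\qquad |y_j|\le\nu\delta/4\ \ (j\ge3),\\
|d_j|\le\delta\ \ (3\le j<N),\qquad |\bar z|\le w .
\end{gathered}
\end{equation}
They imply $|x_i|\le\frac12$ for all $i$, and $|z_j|\le2w$ for $j\ge3$. Let $\mathcal K$ be the nonempty compact convex set of states that satisfy \eqref{box} and
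\[
x_2=0,\qquad y_2=r,\qquad z_1=\tfrac12,\qquad |d_2|\le\delta .
\]

Start in $\mathcal K$, and write $\varrho=(y_2^2+z_2^2)^{1/2}$. As long as $|z_1-\frac12|<\sqrt\eps$ and $|\varrho-r|<\sqrt\eps$, the vector field points strictly inward on every face of \eqref{box}. We check the upper faces; the lower ones are symmetric.
\begin{itemize}
\item At $x_i=ra_i+\sqrt\eps$, we have $(M_Nx)_i\ge(re_2+\sqrt\eps\,\one)_i>y_i$.
\item At $y_1=\eps$, we use $|(1-z_1)x_1|<1$. At $y_j=\nu\delta/4$, we use the choice of $k_j$.
\item At $\bar z=w$, we have $\bar z'\le\nu\delta/4-\nu w+F\nu w<0$.
\item At $d_j=\delta$, we have $d_j'\le-\nu\delta/2$, because
\begin{equation}\label{d}
d_j'=x_jy_j-x_{j+1}y_{j+1}-\nu d_j+f(d_{j-1})-2f(d_j)+f(d_{j+1}).
\end{equation}
\end{itemize}
During this time $d_1\ge D-2\sqrt\eps$, so $\psi(d_1)=0$. Also $|z_2\psi(d_2)|\le(2w+2\delta)F\le w$. By \eqref{small},
\begin{equation}\label{slow}
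\begin{aligned}
z_1'&=x_1y_1-\eps\mu\varphi(d_1)+o(\eps),\\
\varrho\varrho'&=\eps\mu z_2[\varphi(d_1)-\varphi(d_2)]-\eps\kappa y_2^2+o(\eps).
\end{aligned}
\end{equation}
Both right sides are $O(\eps)$. It follows that \eqref{box} and \eqref{slow} hold on all of $[0,T_0]$, together with
\[
z_1=\tfrac12+o(1),\qquad \varrho=r+o(1),\qquad \|x'\|_\infty\le3\sigma .
\]

Whenever $|z_2|\le5w$, we have $f(d_1)=0$ and $|y_2|=r+o(1)$. In particular, \eqref{d} with $j=2$ gives
\begin{equation}\label{stick}
d_2'<x_2y_2-F\ \text{ at }d_2=\delta,\qquad d_2'>x_2y_2+F\ \text{ at }d_2=-\delta .
\end{equation}
From \eqref{a} and \eqref{box} we also have
\begin{equation}\label{x2}
\big|x_2'/\sigma-y_2+(1+2\gamma)x_2\big|\le\tfrac23r+o(1).
\end{equation}

\step{Step 3: half a cycle.}
The motion has three phases.

\smallskip\noindent\emph{(i) Sticking.} Let $t_1$ be the first time at which $z_2=5w$, or $T_0$ if there is no earlier such time. While $t\le t_1$, $x_2\ge0$ and $d_2\ge-\delta$, we have $|z_2|\le5w$ and so $y_2=r+o(1)$. Then \eqref{x2} gives $x_2'>0$ at $x_2=0$, and \eqref{stick} gives $d_2'>0$ at $d_2=-\delta$. These conditions therefore persist on $[0,t_1]$, and $x_2>0$ on $(0,t_1]$.

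On this interval, variation of constants gives $x(t)-ra=e^{-\sigma tM_N}(x(0)-ra)+o(1)$ in the maximum norm. Since $ra-x(0)\ge-\sqrt\eps\,\one$ and $x_2(0)=0$,
\begin{equation}\label{relax}
\|x(t)-ra\|_\infty\le e^{-\sigma t}+o(1),\qquad ra_2-x_2(t)\ge ra_2e^{-3\sigma t}-o(1).
\end{equation}

We claim that $x_2\le x_*+o(1)$ on $[0,t_1]$. Suppose $x_2(t)\ge x_*+2\chi$ for a fixed $\chi>0$. Since $|x_2'|\le1$, we have $x_2\ge x_*+\chi$ on $[t-\chi,t]$. There $z_2'\ge x_2y_2-F-o(1)\ge r\chi-o(1)$, contradicting $|z_2|\le5w$.

The claim and \eqref{relax} give $e^{-\sigma t_1}\ge r\beta-o(1)$. Hence $t_1<T_0$ and $z_2(t_1)=5w$. So $d_2$ has crossed $\delta$ upward, and at that moment $x_2\ge x_*-o(1)$ by \eqref{stick}. Using both parts of \eqref{relax}, we obtain
\begin{equation}\label{t1}
\tfrac13\log\frac1{4\beta}\le\sigma t_1\le\log\frac3\beta .
\end{equation}

\smallskip\noindent\emph{(ii) Slipping.} On $[t_1,t_1+30]$,
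\[
\|x-ra\|_\infty\le(4\beta)^{1/3}+90\sigma+o(1)\le\tfrac1{40},
\]
so $x_2\ge1/8$ and $(M_Nx)_2\ge r/2$. While $z_2\ge5w$ we have $\psi(d_2)=0$, and therefore
\[
y_2'=-x_2z_2+o(1),\qquad z_2'=x_2y_2+o(1).
\]
Thus $z_2'(t_1)>0$, and the polar angle $\vartheta$ of $(y_2,z_2)$ satisfies $\vartheta'=x_2+o(1)\ge1/9$. Hence $z_2$ first returns to $5w$ at a time $t_2\le t_1+9\pi<t_1+30$. Since $z_2'(t_2)\le0$, we have $y_2(t_2)=-r+o(1)$ and $\int_{t_1}^{t_2}x_2\,dt=\pi+o(1)$.

On $[t_1,t_2]$,
\[
(x_2^2-2\sigma z_2)'=-2\sigma x_2(M_Nx)_2+o(1)\le-\sigma rx_2+o(1).
\]
Integration gives $x_2(t_2)^2\le x_*^2-\pi\sigma r+o(1)$. As $x_*\le r$, this implies $x_2(t_2)\le x_*-\sigma$.

\smallskip\noindent\emph{(iii) Sticking again.} For $t\ge t_2$, while $x_2\ge0$, $z_2\le5w$ and $d_2\ge-\delta$, we have $y_2=-r+o(1)$. Then $x_2'\le-\sigma r/4$ by \eqref{x2}, so $x_2\le x_*-\sigma$ and $-F<x_2y_2\le0$. It follows that $z_2'<0$ at $z_2=5w$, and that $d_2'>0$ at $d_2=-\delta$. The conditions therefore persist until $x_2$ vanishes, at a time $T\le t_2+4/\sigma<T_0$.

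On $[t_2,t_2+1]$ we have $x_2y_2\le-1/25$. If $d_2>\delta$ on this whole interval, then $z_2'\le-1/25+o(1)$ there, contradicting $|z_2|\le5w$. So $d_2$ enters $[-\delta,\delta]$, and by \eqref{stick} it remains there until time $T$.

\smallskip
The time $T$ is the first positive zero of $x_2$, and $x_2'(0)>0>x_2'(T)$. Hence $T$ depends continuously on the initial state and on $(\mu,\kappa)$.

\step{Step 4: the heat and energy balances.}
Define the following integrals over $[0,T]$:
\[
I_1=\tfrac12\int x_1^2,\qquad I_2=\int\varphi(d_1),\qquad I_3=\int z_2[\varphi(d_1)-\varphi(d_2)],\qquad I_4=\int y_2^2 .
\]
Since $y_1/\eps=(1-z_1)x_1-y_1'$ and $|y_1|\le\eps$, integration by parts gives $\eps^{-1}\int x_1y_1=I_1+o(1)$. We integrate \eqref{slow}, using $z_2=o(\eps)$ at both endpoints:
\begin{equation}\label{bal}
\begin{aligned}
\Delta_1&:=\frac{z_1(T)-1/2}{\eps}=I_1-\mu I_2+o(1),\\
\Delta_2&:=\frac{y_2(T)^2-r^2}{2\eps}=\mu I_3-\kappa I_4+o(1).
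\end{aligned}
\end{equation}

In the rest of this step the $O$-constants are absolute. The functions $\varphi(d_1)$ and $\varphi(d_2)$ vanish outside the slipping phase. In that phase $d_1$ falls from $\frac12+o(1)$ to $D+o(1)$ at speed at most $1$, so $D\le I_2\le30$. Where $\varphi(d_1)\ne0$, we have $\frac12-5D\le z_2\le\frac12$. Where $\varphi(d_2)\ne0$, we have $0<z_2\le5D$, and this lasts a time $O(D)$ because $\vartheta'\ge1/9$. Therefore
\[
I_3/I_2=\tfrac12+O(D).
\]
By \eqref{relax} and $T-t_1\le5/\sigma$,
\[
I_1=\tfrac12r^2a_1^2t_1+O(1/\sigma),\qquad I_4=r^2t_1+O(1/\sigma).
\]
Combining these estimates with \eqref{t1} gives
\begin{equation}\label{ratio}
\frac{I_1I_3}{I_2I_4}=\frac{a_1^2}4+O(D)+O\Big(\frac1{\log(1/\beta)}\Big).
\end{equation}
Since $a_1\ge\gamma/6$, we can fix $D$ and $\beta$, depending only on $\gamma$ and $\tau$, so that the error in \eqref{ratio} is at most $\tau a_1^2/32$ and $I_1,I_4\ge1$.

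\step{Step 5: closing the orbit.}
System \eqref{scaled} is invariant under $\mathcal S(x,y,z)=(-x,-y,z)$. Given $X(0)\in\mathcal K$, let $X^+$ be $\mathcal SX(T)$ with its $y_2$-coordinate replaced by $r$ and its $z_1$-coordinate by $\frac12$. By Steps 2 and 3, $X^+\in\mathcal K$. Define also
\[
\mu^+=\mu+\frac{\Delta_1}{I_2},\qquad \kappa^+=\kappa+\frac{\Delta_2+I_3\Delta_1/I_2}{I_4}.
\]
By \eqref{bal},
\[
\mu^+=\frac{I_1}{I_2}+o(1),\qquad \kappa^+=\frac{I_1I_3}{I_2I_4}+o(1).
\]
We have $1/30\le I_1/I_2\le T_0/(8D)$, so $\mu^+\in[0,T_0/D]$. By \eqref{ratio}, $\kappa^+$ satisfies \eqref{kappa}. Thus $(X(0),\mu,\kappa)\mapsto(X^+,\mu^+,\kappa^+)$ is a continuous map of a compact convex set into itself. By Brouwer's theorem it has a fixed point.

At the fixed point $\Delta_1=\Delta_2=0$, so $z_1(T)=\frac12$ and $y_2(T)=-r$. The two replacements therefore change nothing, and $X(T)=\mathcal SX(0)$. The solution has period $2T$, and it is nonconstant because $y_2$ changes sign.
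\end{proof}

Theorem \ref{nl} determines, up to an absolute constant, the safety factor needed when each gain is chosen proportional to its own Rayleigh number.

\begin{corollary}\label{factor}
Fix $0<\gamma<1$.
\begin{enumerate}
\item[(a)] For every tandem with Rayleigh ratio $\rho$, the vector $b_i=(1+\gamma\sqrt\rho)R_i$ is a nonlinear gain bound.
\item[(b)] There is $\rho_0=\rho_0(\gamma)$ with the following property. If $\rho\ge\rho_0$, $R_2=\dots=R_N\ge1$ and $R_1=\rho R_2$, then for all sufficiently large $N$ the vector $b_i=\frac1{13}\gamma\sqrt\rho\,R_i$ is not a nonlinear gain bound.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take $v_i=R_i^{-1/2}$ and $k>b$. Since $\sum_{j\ne i}(G_N)_{ij}\le2\gamma$,
\[
\frac{(E_N(k)v)_i}{\sqrt{R_i}}=\frac{k_i}{R_i}-\sum_j(G_N)_{ij}\frac{R_i+R_j}{2\sqrt{R_iR_j}}\ge\frac{k_i}{R_i}-1-\gamma\sqrt\rho>0 .
\]
Now use \eqref{Z} and Theorem \ref{upper}.

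(b) By \eqref{a}, $4b_1b_2=4\gamma^2R_1^2/169\le\frac{144}{169}a_1^2R_1^2$. Conditions \eqref{regime} hold once $\rho$, and then $N$, are large. Apply Theorem \ref{nl}(b) with $\tau=25/169$.
\end{proof}

The common value of $R_2,\dots,R_N$ in (b) may be arbitrarily large, so the failure occurs even when every loop is strongly heated. Some restriction on the Rayleigh ratio, such as the one in \cite{DW}, is therefore unavoidable if the gain bounds are to stay within a fixed multiple of the local Rayleigh numbers.

\section{Conclusions}\label{s4}

For mirror tandems of arbitrary length with nonnegative time-varying thermal coupling, the valid gain bounds are exactly those with $E_n(b)\succeq0$. A diagonal quadratic Lyapunov function certifies all of them, and the bound of Dey and Wu agrees with the cheapest one to first order in the momentum coupling. For a time-independent nonlinear coupling, the same matrix gives the asymptotically sharp bound on the first two gains in the regime \eqref{regime}. For a large Rayleigh ratio $\rho$, the proportional safety factor needed to cover all lengths, Prandtl numbers and nonlinear couplings is of order $\gamma\sqrt\rho$.

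The periodic flows use a non-monotone heat flux and a Prandtl number proportional to $R_1$, and we have not studied their stability. We also leave open the exact nonlinear gain bounds outside \eqref{regime}, and whether a monotone heat flux can force an unbounded safety factor.

\end{document}
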